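# Honest Confidence Intervals for Averages of Isotonic Quantile Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how short a confidence interval for a weighted average of an isotonic quantile curve can be if its level is guaranteed for all designs and all response distributions. At every smooth distribution whose quantile curve has positive slope, Gaussian linear regression included, the optimal length is of order $n^{-1/2}(\log n)^{3/4}$. The logarithmic factor disappears if the curve is known to be S-shaped, or if coverage is required only for identically distributed observations. In both cases we attain the semiparametric efficiency bound with guaranteed finite-sample coverage.

## 1 Introduction

Suppose that we observe independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$, where $X_i$ lies in an interval $\mathcal X$ and $Y_i$ has conditional distribution function $F(\cdot\,|\,X_i)$. Fix $\gamma\in(0,1)$, and let $Q:\mathcal X\to\mathbb R$ be a $\gamma$-quantile curve, so that $F(Q(x)-\,|\,x)\le\gamma\le F(Q(x)\,|\,x)$. Dümbgen and Lüthi (2022), extending Dümbgen and Johns (2004), showed that isotonicity of $Q$ alone yields a confidence band with guaranteed level. For Lipschitz curves its width is of order $(\log(n)/n)^{1/3}$, which is optimal even with Gaussian errors (Dümbgen, 2003). Thus, for the values of $Q$, ignorance of the response distributions does not affect the rate.

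We ask whether the same holds for the summaries of $Q$ that can be estimated at the parametric rate,
$$
\theta(Q):=\int_0^1 a(x)Q(x)\,dx .
$$
Here $[0,1]$ lies in the interior of $\mathcal X$, and $a$ is a bounded measurable function which vanishes outside $(0,1]$ but not almost everywhere. Examples are the mean level of $Q$, a contrast between two ranges of the covariate, and the slope of the best linear approximation to $Q$. Integrating a band gives only the order $(\log(n)/n)^{1/3}$.

A confidence interval $I$ is called *honest* for a class $\mathcal G$ of curves if
$$
\mathbb P(\theta(Q)\in I)\ \ge\ 1-\alpha \tag{1}
$$
in the model above whenever $Q\in\mathcal G$. Since fixed covariates are allowed, this amounts to coverage conditional on the design, which is the guarantee that the bands have. We call $I$ *i.i.d.-honest* if (1) is required only for identically distributed pairs. Let $\mathcal G_\uparrow$ be the class of isotonic curves. Let $\mathcal G_S\subset\mathcal G_\uparrow$ consist of the S-shaped ones, which are convex to the left of some point and concave to its right. At smooth distributions with positive slope we prove the following.

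1. Every interval which is honest for $\mathcal G_\uparrow$ has length at least of order $n^{-1/2}(\log n)^{3/4}$. An explicit interval attains this order.
2. There is an interval which is honest for $\mathcal G_S$ and is asymptotically equivalent to the efficient Wald interval when $Q\in\mathcal G_S$.
3. There is an interval which is i.i.d.-honest for all of $\mathcal G_\uparrow$ and is asymptotically equivalent to the efficient Wald interval.

The lower bound in the first statement is the main result. Together with the third, it shows that conditioning on the ancillary design changes the optimal rate at one and the same distribution. Other conflicts between conditioning and efficiency are due to Brown (1990) and Robins and Ritov (1997). The second statement identifies a gain in rate from the S-shape constraint, which Dümbgen and Lüthi explored numerically.

With Gaussian errors and convex classes, the length of honest intervals is governed by two-point testing problems; see Donoho (1994), Cai, Low and Xia (2013) and Armstrong and Kolesár (2018). For our functionals that theory gives the order $n^{-1/2}$. The exponent $3/4$ comes instead from the up-right matching problem of Shor (1986), Rhee and Talagrand (1988) and Leighton and Shor (1989). Their theorem bounds how far an isotonic curve can overfit the signs of the residuals. We show that this overfit can be built into the response distributions without being detectable, so that no procedure avoids it.

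Finite-sample inference by inverting sign tests was developed for parametric quantile regression by Chernozhukov, Hansen and Jansson (2009) and Coudin and Dufour (2009). Jang and Candès (2023) treat a quantile of a locally pooled distribution, which is a different target. Romano and Wolf (2000) combined guaranteed coverage with efficiency for the mean of a bounded variable.

Section 2 contains the constructions, and Section 3 the results on their length. The least favourable distributions are built in Section 4.

## 2 Construction of the intervals

Let $n\ge4$, $m:=\lfloor n/\log n\rfloor$, $N:=n-m$ and $\beta:=\alpha/(10\log n)$. The last $m$ observations form a pilot sample. From them we compute the band $(L,U)$ of Dümbgen and Lüthi, using all intervals and $\kappa=\beta/(m(m+1))$. That is, an interval with $k$ pilot covariates contributes the order statistic of its responses whose rank is the $\kappa$-quantile of $\mathrm{Bin}(k,\gamma)$. Then $L(x)$ is the largest contribution of an interval in $(-\infty,x]$, and $U$ is defined symmetrically. Both functions are isotonic, and $L\le Q\le U$ with probability at least $1-\beta$. Unless $-\infty<L\le U<\infty$ on $[0,1]$, all intervals below are set to $\mathbb R$.

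With $b:=m^{-1/4}$, we estimate the joint density along the curve by
$$
\hat p(x):=(4mb^2)^{-1}\max\bigl(1,\ \#\{i>N: |X_i-x|\le b,\ |Y_i-L(x)|\le b\}\bigr),
$$
and we put $w:=a/\hat p$.

As in Lemma 1 of Dümbgen and Lüthi, the quantile transformation provides independent Bernoulli variables $\xi_1,\dots,\xi_N$ with mean $\gamma$ such that
$$
1_{[Y_i<Q(X_i)]}\le\xi_i\le1_{[Y_i\le Q(X_i)]}.
$$
They are independent of the covariates and of the pilot sample, and the triples $(X_i,Y_i,\xi_i)$ are i.i.d. if the pairs are. Given the pilot sample and the covariates,
$$
Z:=N^{-1}\sum_{i\le N}w(X_i)(\gamma-\xi_i)
$$
has a known distribution. Let $\hat c$ be the corresponding $(1-\alpha+5\beta)$-quantile of $|Z|$.

**Arbitrary designs.** Let $\mathcal G\subset\mathcal G_\uparrow$. Consider all pairs $(g,s)\in\mathcal G\times\{0,1\}^N$ with $L\le g\le U$ on $[0,1]$ and $1_{[Y_i<g(X_i)]}\le s_i\le1_{[Y_i\le g(X_i)]}$. Each of them gives a one-step estimator
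$$
T(g,s):=\theta(g)+N^{-1}\sum_{i\le N}w(X_i)(\gamma-s_i).
$$
We define
$$
I(\mathcal G):=\bigl[\inf T(g,s)-\hat c,\ \sup T(g,s)+\hat c\bigr].
$$

**Lemma 1.** *The interval $I(\mathcal G)$ is honest for $\mathcal G$.*

**Proof of Lemma 1.** With probability at least $1-\alpha$, both $L\le Q\le U$ and $|Z|\le\hat c$. Then $(Q,\xi)$ is one of the pairs considered, and $T(Q,\xi)=\theta(Q)+Z$. $\square$

For $\mathcal G_\uparrow$ and $a\ge0$, it suffices to consider step functions which jump at covariate values and take response values. Both endpoints are then found by dynamic programming in $O(n^2)$ steps.

**Identically distributed observations.** Here we use the single estimator
$$
\hat\theta:=\theta(L)+N^{-1}\sum_{i\le N}w(X_i)\bigl(\gamma-1_{[Y_i<L(X_i)]}\bigr)
$$
and bound its bias from the data. The tool is unbiased estimation of squared norms, as in Robins and van der Vaart (2006). Liu, Mukherjee and Robins (2020) use related statistics to detect the bias of one-step estimators. Isotonicity allows us to bound it from above.

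First let $a\ge0$, and condition on the pilot sample. Put $S:=\{(x,y):0<x\le1,\ L(x)\le y\le U(x)\}$ and $\lambda(A):=\int_{A\cap S}a(x)\,dx\,dy$. Let $\mathcal D_j$ be the partition of $(0,1]\times\mathbb R$ into products of left-open dyadic intervals of length $2^{-j}$, where $0\le j\le J:=\lceil(2/3)\log_2n\rceil$. Define
$$
V_{ji}:=\bigl(w(X_i)1_{A\cap S}(X_i,Y_i)-\lambda(A)\bigr)_{A\in\mathcal D_j},\qquad
\Lambda_j^2:=\sum_{A\in\mathcal D_j}\lambda(A)^2,
$$
$$
M_j:=\frac1{N(N-1)}\sum_{i\ne i'}\langle V_{ji},V_{ji'}\rangle,\qquad
\hat R_j^2:=2(M_j+k\Lambda_j+k^2)^+,
$$
where $i,i'\le N$ and $k:=6\|w\|_\infty(J+1)/(N\beta)$. With $K:=U(1)-L(0)+2$, let
$$
B_0:=\|a\|_\infty K2^{-J}+\sum_{j=0}^J(2K2^j)^{1/2}\hat R_j,\qquad
B(a):=B_0+\sqrt{\frac{\|w\|_\infty(\lambda(S)+B_0)}{N\beta}} .
$$
For general $a=a^+-a^-$, let $I^*$ be the closed interval with midpoint $\hat\theta$ and half-length $\hat c+B(a^+)+B(a^-)$.

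**Lemma 2.** *The interval $I^*$ is i.i.d.-honest for $\mathcal G_\uparrow$.*

**Proof of Lemma 2.** Fix a pilot sample with $L\le Q\le U$. The difference $\hat\theta-\theta(Q)-Z$ is linear in $a$. Hence it suffices to show, for $a\ge0$, that its modulus exceeds $B(a)$ with probability at most $2\beta$.

Let $\mu(A):=\mathbb E[w(X_1)1_{A\cap S}(X_1,Y_1)]$ and $R_j^2:=\sum_{A\in\mathcal D_j}(\mu-\lambda)(A)^2$. Then $\mathbb EM_j=R_j^2$. The covariance matrix $\Sigma$ of $V_{j1}$ is dominated by $\|w\|_\infty\operatorname{diag}(\mu(A))$. So its Frobenius norm is at most $N\tau$, where $\tau:=\|w\|_\infty(\Lambda_j+R_j)/N$. Therefore
$$
\operatorname{Var}(M_j)=\frac4N\langle\mathbb EV_{j1},\Sigma\,\mathbb EV_{j1}\rangle+\frac{2\operatorname{tr}\Sigma^2}{N(N-1)}\le4R_j^2\tau+4\tau^2 .
$$
By Chebyshev's inequality, with probability at least $1-\beta$ and for all $j\le J$,
$$
|M_j-R_j^2|\ \le\ R_j^2/4+6\tau(J+1)/\beta\ \le\ R_j^2/2+k\Lambda_j+k^2 .
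$$
On this event,
$$
R_j^2\ \le\ \hat R_j^2\ \le\ 3R_j^2+4k\Lambda_j+4k^2 . \tag{2}
$$

Write $A_<:=\{y<Q(x)\}$, $A_\le:=\{y\le Q(x)\}$ and $D_i:=w(X_i)(\xi_i-1_{[Y_i<L(X_i)]})$. Then
$$
\hat\theta-\theta(Q)-Z=N^{-1}\sum_{i\le N}D_i-\lambda(A_\le),\qquad \mu(A_<)\le\mathbb ED_1\le\mu(A_\le).
$$
Call a square *mixed* if it meets $A_\le$ but is not contained in $A_<$. Over a dyadic interval $(x',x'']$ of length $2^{-j}$ there are at most $2^j(Q(x'')-Q(x'))+2$ mixed squares. Thus $\mathcal D_j$ contains at most $K2^j$ of them.

Let $A_j^+$ be the union of the squares in $\mathcal D_j$ which meet $A_\le$, and let $A_j^-$ be the union of those contained in $A_<$. The sets $A_j^\pm$ and $A_{j-1}^\pm$ differ by children of mixed squares, hence by at most $2K2^j$ members of $\mathcal D_j$. At most $K$ members of $\mathcal D_0$ meet $S$. Telescoping and the Cauchy–Schwarz inequality give
$$
|(\mu-\lambda)(A_J^\pm)|\le\sum_{j=0}^J(2K2^j)^{1/2}R_j .
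$$
Moreover, $A_J^-\subset A_<\subset A_\le\subset A_J^+$ and $\lambda(A_J^+\setminus A_J^-)\le\|a\|_\infty K2^{-J}$. So (2) implies $|\mathbb ED_1-\lambda(A_\le)|\le B_0$, and in particular $\mathbb ED_1\le\lambda(S)+B_0$.

Finally, $0\le D_1\le\|w\|_\infty$. By Chebyshev's inequality, the average of the $D_i$ is within $(\|w\|_\infty\mathbb ED_1/(N\beta))^{1/2}$ of $\mathbb ED_1$ with probability at least $1-\beta$. $\square$

## 3 Asymptotics

We study the length $|I|$ of an interval at a fixed distribution. The following assumptions play no role for coverage. Let $\mathcal X_o\subset\mathcal X$ be a compact interval with $[0,1]$ in its interior.

**(A)** The pairs are i.i.d., and on $\mathcal X_o$ the covariates have a positive Lipschitz density $\pi$.

**(B)** The curve $Q$ is isotonic, and it is Lipschitz on $\mathcal X_o$. For some $\epsilon_o>0$, the derivative $f(y\,|\,x)=\partial_yF(y\,|\,x)$ exists and is positive and Lipschitz on $\{(x,y):x\in\mathcal X_o,\ |y-Q(x)|\le\epsilon_o\}$.

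**(C)** For some $c_o>0$, $Q(x')-Q(x)\ge c_o(x'-x)$ whenever $0\le x\le x'\le1$.

With $f_o(x):=f(Q(x)\,|\,x)$, the usual efficient influence function of $\theta$ and its variance are
$$
\psi(x,y):=\frac{a(x)(\gamma-1_{[y\le Q(x)]})}{\pi(x)f_o(x)},\qquad
\sigma^2:=\gamma(1-\gamma)\int_0^1\frac{a^2}{\pi f_o^2}.
$$
We call an interval *efficient* if its endpoints are
$$
\theta(Q)+n^{-1}\sum_{i\le n}\psi(X_i,Y_i)\ \pm\ \Phi^{-1}(1-\alpha/2)\,\sigma n^{-1/2}+o_p(n^{-1/2}),
$$
where $\Phi$ is the standard Gaussian distribution function.

**Theorem 3.** *Under assumptions (A,B), the following holds.*

*(i) $|I(\mathcal G_\uparrow)|=O_p\bigl(n^{-1/2}(\log n)^{3/4}\bigr)$.*

*(ii) If $Q\in\mathcal G_S$, then $I(\mathcal G_S)$ is efficient.*

*(iii) The interval $I^*$ is efficient.*

**Theorem 4.** *Under assumptions (A,B,C), there is a constant $c>0$ such that any intervals $I_n$ which are honest for $\mathcal G_\uparrow$ satisfy*
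$$
\liminf_{n\to\infty}\ \mathbb P\bigl(|I_n|\ge c\,n^{-1/2}(\log n)^{3/4}\bigr)\ \ge\ 1-2\alpha .
$$

The intervals in Theorem 4 may be tailored to the true distribution, and they need not be based on signs. The proof also covers equidistant designs, and intervals whose minimal coverage is only $1-\alpha-o(1)$. On $[0,1]$ it uses only strictly increasing Lipschitz curves and response distributions with a unique $\gamma$-quantile. We do not determine the best constant $c$. The efficiency statements are asymptotic as well, and the correction $B(a^\pm)$ may be large for moderate $n$.

For part (i) of Theorem 3 we use the up-right matching theorem (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989) in the following form. Let $Z_1,\dots,Z_N$, $N\ge2$, be independent and uniform on a rectangle, and let $\varepsilon_i$ be independent random signs. Then
$$
\mathbb E\sup_A\Bigl|\sum_{i\le N}\varepsilon_i1_A(Z_i)\Bigr|\le CN^{1/2}(\log N)^{3/4}, \tag{3}
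$$
where $A$ ranges over the sets which are closed under moving right and moving down. Here and below, $c$ and $C$ are generic positive constants not depending on $n$.

**Proof of Theorem 3.** We start with the pilot sample. Let $\rho:=n^{-0.3}$, and partition $\mathcal X_o$ into intervals with lengths in $[\rho,2\rho]$. With asymptotic probability one, each contains $r\ge cm\rho$ pilot covariates.

On such an interval with left endpoint $x'$ we have $F(Q(x')-\rho\,|\,x)\le\gamma-c\rho$. By Hoeffding's inequality, at most $r(\gamma-c\rho/2)$ of its responses are $\le Q(x')-\rho$, except with probability $\exp(-cm\rho^3)$. This count is smaller than $r\gamma-\sqrt{r\log(1/\kappa)/2}$, which is a lower bound for the $\kappa$-quantile of $\mathrm{Bin}(r,\gamma)$. Hence $L\ge Q(x')-\rho$ to the right of the interval. Arguing likewise for $U$, we find that with asymptotic probability one,
$$
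Q-C\rho\le L\le Q\le U\le Q+C\rho\quad\text{on }[0,1].
$$
Bernstein's inequality, applied to rectangles with corners on a grid of mesh $1/n$, shows that
$$
\sup_{[0,1]}|\hat p-\pi f_o|=O_p\Bigl(b+\rho+\sqrt{\log(n)/(mb^2)}\Bigr)=o_p(n^{-0.24}).
$$
So we may condition on a pilot sample for which $S$ contains the graph of $Q$ over $(0,1]$ and has height $O(\rho)$, $\|w\|_\infty\le C$, and
$$
|w(x)\pi(x)f(y\,|\,x)-a(x)|\le Cn^{-0.24}\quad\text{on }S. \tag{4}
$$

Since $w\to a/(\pi f_o)$ uniformly and $N/n\to1$, we have $Z=n^{-1}\sum_{i\le n}\psi(X_i,Y_i)+o_p(n^{-1/2})$. Lindeberg's theorem gives $\sqrt n\,\hat c\to_p\Phi^{-1}(1-\alpha/2)\sigma$. It remains to bound $T(g,s)-\theta(Q)-Z$ and $B(a^\pm)$. By treating $a^+$ and $a^-$ separately, we may assume $a\ge0$.

Then $T(g,s)$ lies between its values for $s_i=1_{[Y_i<g(X_i)]}$ and for $s_i=1_{[Y_i\le g(X_i)]}$. Let $P_N$ be the empirical distribution of the first $N$ pairs and $P$ their law. For $Q\in\mathcal G$, inequality (4) yields
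$$
|T(g,s)-\theta(Q)-Z|\le2\Gamma+C\rho n^{-0.24},\qquad \Gamma:=\sup_A\bigl|(P_N-P)(w1_{A\cap S})\bigr| .
$$
Here $A$ ranges over the sets $\{y<g(x)\}$ and $\{y\le g(x)\}$ with $g\in\mathcal G$ in the band. Note that $\rho n^{-0.24}=n^{-0.54}$.

For part (i), let $p_*$ bound the density of $P$ on $S$. Cover $S$ by a bounded number of disjoint rectangles of area at most $1/p_*$. Within one rectangle, the sample points in $S$ are distributed like an independent thinning of $N$ uniform points. By symmetrization and the contraction principle, which removes both the weights and the thinning, (3) gives $\mathbb E\Gamma\le Cn^{-1/2}(\log n)^{3/4}$.

For part (ii), uniformly bounded convex functions on a subinterval of $[0,1]$ can be covered by $\exp(C\epsilon^{-1/2})$ brackets of $L^1$-size $\epsilon$ (Doss and Wellner, 2016). The same follows for bounded S-shaped functions: locate the inflection point in a grid cell of length $\epsilon$, and use a trivial bracket on that cell. Take $\epsilon=n^{-0.52}$. Each function $w1_{A\cap S}$ is bounded and has variance $O(\rho)$. Bernstein's inequality and a union bound over the brackets give
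$$
\Gamma=O_p\bigl(\epsilon+(\rho\epsilon^{-1/2}/n)^{1/2}+\epsilon^{-1/2}/n\bigr)=O_p(n^{-0.52}).
$$

For part (iii), inequality (4) shows that the numbers $|(\mu-\lambda)(A)|$, $A\in\mathcal D_j$, are at most $Cn^{-0.54}2^{-j}$ and have sum at most $Cn^{-0.54}$. Hence $2^jR_j^2\le Cn^{-1.08}$. Furthermore, $\Lambda_j^2\le C4^{-j}\rho$, $k=O((\log n)^2/n)$, $K=O(1)$ and $\lambda(S)=O(\rho)$. By (2), with asymptotic probability one,
$$
2^j\hat R_j^2\le C(n^{-1.08}+k\rho^{1/2}+2^Jk^2)\le Cn^{-1.08}\quad\text{for all }j\le J.
$$
Thus $B(a)=O_p(n^{-0.54}\log n)$. By the proof of Lemma 2, the same bound holds for $\hat\theta-\theta(Q)-Z$. $\square$

**A band for the integrated curve.** Apply the first construction to all weights $a1_{(0,t]}$, and let $\hat c$ be the quantile of the supremum of $|Z|$ over $t$. This gives an honest band for $t\mapsto\int_0^taQ$, again of width $O_p(n^{-1/2}(\log n)^{3/4})$. Indeed, $\hat c=O_p(n^{-1/2})$ by Kolmogorov's inequality, and $1_A1_{[x\le t]}=1_A-1_{A\cap\{x>t\}}$ is a difference of two indicators covered by (3).

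## 4 Least favourable distributions

To prove Theorem 4, we give a few response distributions a narrow spike near their quantile. The spikes are placed at random, so that on average nothing changes. An isotonic curve can be steered so that fewer spikes lie below it than its height suggests. This deficit allows the curve to lie higher than $Q$ on average and still be the quantile curve, with unchanged expected proportions of large and small responses. A much larger random vertical shift hides its route.

The steering is done by the following lemma. The subdivision of triangles follows the idea of Shor (1986). We give a proof because we need this particular form.

**Lemma 5.** *Let $\Pi$ be a Poisson process on $[0,1]\times[-1,1]$ with sufficiently large intensity $\nu$. There is a $1$-Lipschitz function $\varphi$ on $[0,1]$, depending on $\Pi$, with the following properties. It vanishes at $0$ and $1$. For each $u$, the variable $\varphi(u)$ has at most $\nu^{1/4}$ possible values. The region $A_\varphi:=\{(u,t):-1\le t\le\varphi(u)\}$ has expected deficit*
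$$
D:=\mathbb E\bigl[\nu\operatorname{Leb}(A_\varphi)-\Pi(A_\varphi)\bigr]\ \ge\ c\,\nu^{1/2}(\log\nu)^{3/4}.
$$

**Proof of Lemma 5.** Let $r:=\lfloor(\log\nu)/4\rfloor$ and $\epsilon:=1/(8\sqrt r)$. A triangle of generation $j$ has a base $\mathsf{AB}$ lying over a dyadic interval of length $2^{-j}$. Its apex is $\mathsf C=\mathsf M\pm(0,\epsilon2^{-j})$, where $\mathsf M$ is the midpoint of the base. We start with $\mathsf A=(0,0)$, $\mathsf B=(1,0)$ and $\mathsf C=(1/2,\epsilon)$.

The *test region* of a triangle is the quadrilateral spanned by $\mathsf C$, $\mathsf M$ and the centroids of $\mathsf{ACM}$ and $\mathsf{BCM}$. Its area is $\epsilon4^{-j}/6$. There are two possible pairs of children:

- bases $\mathsf{AM}$ and $\mathsf{MB}$, with apexes $(\mathsf A+\mathsf C)/2$ and $(\mathsf B+\mathsf C)/2$;
- bases $\mathsf{AC}$ and $\mathsf{CB}$, with apexes $(\mathsf A+\mathsf M)/2$ and $(\mathsf B+\mathsf M)/2$.

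These are triangles of generation $j+1$ inside their parent. Each is separated from the test region by a median of $\mathsf{ACM}$ or $\mathsf{BCM}$. One pair passes above the test region and the other below it. We choose the upper pair if and only if the region contains fewer than $\mu_j:=\nu\epsilon4^{-j}/6$ points.

A triangle is not split if it has generation $r$, or if the slope of its base exceeds $1/2$ in modulus. The bases of the unsplit triangles form the graph of $\varphi$. A split changes slopes by at most $2\epsilon\le1/4$, so $\varphi$ is $1$-Lipschitz. The value $\varphi(u)$ is determined by at most $r$ binary decisions, and $2^r\le\nu^{1/4}$.

Fix $\Pi$, and let $u$ be uniform on $[0,1]$. The successive slopes over $u$ form a martingale, because the slopes of two children average to that of their parent. The final slope has second moment at most $4\epsilon^2r=1/16$. So it exceeds $1/2$ in modulus on a set of measure at most $1/4$. Consequently, at least $(3/4)2^j$ triangles are split in each generation $j<r$.

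The test regions have disjoint interiors, and each is determined by earlier counts. Given those, its own count is a Poisson variable $N_j$ with mean $\mu_j\ge1$. Given all counts, $\Pi$ is still Poisson outside the test regions, so that part contributes zero to $D$. A test region lies below the graph if $N_j<\mu_j$, and above it otherwise. Hölder's inequality with the second and fourth central moments gives $\mathbb E(\mu_j-N_j)^+\ge\sqrt{\mu_j}/4$. Hence
$$
D\ \ge\ \frac3{16}\sum_{j<r}2^j\sqrt{\mu_j}\ =\ \frac3{16}\,r\sqrt{\nu\epsilon/6}\ \ge\ c\,\nu^{1/2}r^{3/4}.\qquad\square
$$

**Proof of Theorem 4.** We use four scales,
$$
\delta:=n^{-0.6}\ \ll\ h:=n^{-0.49}\ \ll\ H:=n^{-0.44}\ \ll\ W:=n^{-0.4},
$$
and we assume throughout that $n$ is large.

*Step 1: Coordinates.* Choose an interval $\mathcal J\subset[0,1]$ with $\int_{\mathcal J}a/f_o\ne0$, and split it into $\lceil1/\delta\rceil$ equal pieces. With asymptotic probability one, the covariates in $\mathcal J$ are distinct, and each piece contains between $cn\delta$ and $Cn\delta$ of them. Fix any such design. All estimates below are uniform over these designs.

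Denote the covariates in $\mathcal J$ by $x_1<\dots<x_{n'}$. Let $\tau:\mathcal J\to[0,n'/n]$ be continuous, and linear on each piece with increment $1/n$ times the number of covariates in it. Then $\tau$ and its inverse are $C$-Lipschitz, and $|\tau(x_i)-i/n|\le C\delta$.

Let $q(x,t):=F^{-1}(\gamma+t\,|\,x)$. The true responses at the $x_i$ may be written as $q(x_i,T_i)$, with $T_i$ independent and uniform on $(-\gamma,1-\gamma)$. For small $t$, the number $z(x,t):=q(x,t)-Q(x)$ solves $\int_0^zf(Q(x)+y\,|\,x)\,dy=t$. By (B),
$$
z(x,t)=t/f_o(x)+O(t^2),\qquad |z(x',t')-z(x,t)|\le C\bigl(|t'-t|+|t|\,|x'-x|\bigr). \tag{5}
$$
By (C), there is therefore a constant $\ell>0$ with the following property. If $v:[0,n'/n]\to[-H,H]$ is $\ell$-Lipschitz and vanishes at both ends, then
$$
g(x):=q(x,v(\tau(x)))\ \text{ on }\mathcal J,\qquad g:=Q\ \text{ elsewhere}
$$
defines an isotonic curve, which is strictly increasing on $[0,1]$.

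*Step 2: A random curve.* Put $\eta:=\min(\gamma,1-\gamma)/4$ and $\mathbb T:=[-\gamma H,(1-\gamma)H]$. Let $\Pi$ be a Poisson process on $(0,n'/n]\times\mathbb T$ with intensity $n/(2\eta)$. Let $\Pi_i$ be its part over $E_i:=((i-1)/n,i/n]$. Put $d:=h/\ell$ and $\nu:=ndh/(2\eta)$, which is of order $n^{0.02}$. With $\varphi$ and $D$ from Lemma 5, define
$$
G:=\frac{\eta D}{nd}=\frac{hD}{2\nu},\qquad \Delta:=G-h\,\mathbb E\int_0^1\varphi .
$$
Since $D\le2\nu$, we have $|\Delta|\le2h$ and
$$
c\,n^{-1/2}(\log n)^{3/4}\le G\le h . \tag{6}
$$

Divide $(0,n'/n]$ into *blocks* with endpoints in $n^{-1}\mathbb Z$ and lengths in $[W,2W]$. For each block we draw two independent shifts, independently of everything else. The vertical shift $V$ is uniform on the multiples of $2h$ in $[-2\eta H,2\eta H]$. The horizontal shift $\zeta$ is uniform on $[0,d)$.

Take those intervals $(\zeta+jd,\zeta+(j+1)d]$, $j\in\mathbb Z$, which lie in the block at distance at least $2H/\ell$ from its ends. Let $\chi$ equal one on their union, decrease linearly to zero over a distance $H/\ell$ on either side, and vanish on the rest of the block. Put $v^0:=(V+\Delta)\chi$.

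Over each selected interval, consider the *box* with vertical range $(V+\Delta-h,V+\Delta+h]\subset\mathbb T$. Rescaling it to $[0,1]\times[-1,1]$ turns $\Pi$ into a process with intensity $\nu$, to which we apply Lemma 5. On this interval let
$$
v(u):=v^0(u)+h\varphi\bigl((u-\zeta-jd)/d\bigr),
$$
and let $v:=v^0$ elsewhere. Then $v$ is $\ell$-Lipschitz, takes values in the interior of $\mathbb T$, and vanishes within distance $H/\ell$ of the ends of each block.

Call $u$ *central* if it is farther than $3H/\ell$ from all block ends. The non-central points have total measure $O(H/W)$. We have $\mathbb EV=0$, and a central point has a uniformly distributed position within its box. Hence $\mathbb Ev(u)=G$ for central $u$, and $|\mathbb Ev(u)|\le3h$ for all $u$.

By (5), $\theta(g)-\theta(Q)=\int_{\mathcal J}(a/f_o)\,v\circ\tau+O(H^2)$. The integral has mean $G\int_{\mathcal J}a/f_o+O(hH/W)$. Its variance is $O(H^2W)$, because the blocks are independent. Thus
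$$
\theta(g)-\theta(Q)=G\int_{\mathcal J}a/f_o+o_p(n^{-1/2}). \tag{7}
$$

*Step 3: The response distributions.* Partition $\mathbb T$ into equal cells of length at most $1/n$. If $\Pi_i$ consists of exactly one point, let $\omega_i$ be the uniform distribution on the cell containing its height. Otherwise let $\omega_i:=0$. Define a measure on $\mathbb T$ by
$$
\kappa_i:=\tfrac12\operatorname{Leb}+\eta\,e^{H/(2\eta)}\omega_i .
$$
The number of points of $\Pi_i$ is Poisson with mean $H/(2\eta)$, so $\mathbb E\kappa_i=\operatorname{Leb}$ exactly. The total mass satisfies $|\kappa_i|\le2\eta$.

Let $v_i:=v(\tau(x_i))$. Given $\Pi$ and the shifts, let the $T_i$ be independent with the following laws. On $\mathbb T$, the law of $T_i$ equals $\kappa_i$. On the two remaining parts of $(-\gamma,1-\gamma)$ it is uniform, with mass
$$
\gamma-\kappa_i\{t\le v_i\}\ \text{ below }\mathbb T,\qquad 1-\gamma-\kappa_i\{t>v_i\}\ \text{ above }\mathbb T .
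$$
Then $g(x_i)$ is the unique $\gamma$-quantile of $q(x_i,T_i)$. At all other $x$ we shift $F(\cdot\,|\,x)$ by $g(x)-Q(x)$, which affects no observation. So every realization of $\Pi$ and the shifts gives a model with independent responses and isotonic quantile curve $g$.

Let $\bar P$ be the resulting mixture distribution of $(T_i)$, and let $P_o$ be its true distribution. In Steps 4 and 5 we show that their Kullback–Leibler divergence satisfies
$$
\mathrm{KL}(\bar P,P_o)\to0 . \tag{8}
$$

*Step 4: Reduction to conditional means.* Let $O_i:=T_i$ if $T_i\in\mathbb T$, and $O_i:=*$ otherwise. In the mixture, the pairs $(\Pi_i,O_i)$ are independent of each other and of the shifts. Since $\mathbb E\kappa_i=\operatorname{Leb}$, the vector $O=(O_i)$ has the same law under $\bar P$ and $P_o$.

If $O_i=*$, let $S_i$ indicate that $T_i$ lies below $\mathbb T$. Given $O$ and these indicators, the two laws of $(T_i)$ agree. Under $P_o$ and given $O$, the $S_i$ are independent with mean $\gamma$. In the mixture, given $O$, $\Pi$ and the shifts, they are independent with means $\gamma+b_i$, where
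$$
b_i:=\frac{e_i}{1-|\kappa_i|},\qquad e_i:=\int(\gamma-1_{[t\le v_i]})\,\kappa_i(dt).
$$

Assign $i$ to the block containing $E_i$. As $v$ vanishes near the block ends, $v_i$ depends only on that block. Hence the blocks are independent given $O$, and $\mathrm{KL}(\bar P,P_o)$ is at most the expected sum of their conditional $\chi^2$-divergences.

For one block, the likelihood ratio is a mixture of the products $\prod_i\bigl(1+b_i(S_i-\gamma)/(\gamma(1-\gamma))\bigr)$. Expanding the products and using orthogonality, its $\chi^2$-divergence equals
$$
\sum_{A\ne\emptyset}(\gamma(1-\gamma))^{-\#A}\ \mathbb E\Bigl[\prod_{i\in A}b_i\Bigm|O\Bigr]^2, \tag{9}
$$
where $A$ ranges over sets of indices in the block with $O_i=*$.

Given $\Pi$ and the shifts, the event $O_i=*$ has probability $1-|\kappa_i|$. The bound $|b_i|\le|\kappa_i|/(1-|\kappa_i|)$ depends on $\Pi_i$ only, and its conditional mean given $O_i=*$ is $H/(1-H)$. So the conditional expectation in (9) is at most $(2H)^{\#A}$ in modulus. A block has at most $2nW$ indices, and $nWH^2\to0$. Thus the terms with $\#A\ge2$, summed over all blocks, contribute
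$$
O\bigl(W^{-1}(nWH^2)^2\bigr)=O(n^{-0.16}).
$$

For singletons, let $\mathcal F_i$ be generated by $(\Pi_j)_{j\ne i}$. Given $\mathcal F_i$, the variables $(O_j)_{j\ne i}$ are independent of $\Pi_i$, $O_i$ and the shifts. On the event $O_i=*$, Bayes' formula therefore gives
$$
\mathbb E[b_i\,|\,\mathcal F_i,O]=\mathbb E[e_i\,|\,\mathcal F_i]/(1-H).
$$
By Jensen's inequality, (8) follows once we show that
$$
\sum_i\mathbb E\bigl(\mathbb E[e_i\,|\,\mathcal F_i]^2\bigr)\to0 . \tag{10}
$$

*Step 5: Proof of (10).* Note that $\int_{\mathbb T}(\gamma-1_{[t\le y]})\,dt=-y$ for $y\in\mathbb T$. We compare $e_i$ with
$$
\begin{aligned}
\tilde e_i&:=-\frac n2\int_{E_i}v+\eta\int(\gamma-1_{[t\le v(u)]})\,d\Pi_i\\
&\phantom{:}=-n\int_{E_i}v+\eta\int(\gamma-1_{[t\le v(u)]})\,d(\Pi_i-\mathbb E\Pi_i).
\end{aligned} \tag{11}
$$
On $E_i$ we have $|v-v_i|\le C\delta$, so the Lebesgue parts of $e_i$ and $\tilde e_i$ differ by $O(\delta)$. Multiple points in $\Pi_i$ and the factor $e^{H/(2\eta)}$ cause an error with conditional mean $O(H^2)$.

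Any remaining error requires a point $(u,t)$ of $\Pi_i$ with $|t-v(u)|\le C\delta$. Given the shifts, $v(u)$ belongs to a fixed set of at most $\nu^{1/4}$ numbers, whatever $\Pi$ may be. The probability that $\Pi_i$ has a point within $C\delta$ of this set is $O(\nu^{1/4}\delta)$. Therefore
$$
\mathbb E\bigl[|e_i-\tilde e_i|\bigm|\mathcal F_i\bigr]\le C(H^2+\nu^{1/4}\delta)=o(n^{-1/2}),
$$
and it suffices to prove (10) for $\tilde e_i$.

Let $\tilde e_i^0$ be defined by (11) with $v^0$ in place of $v$. It is independent of $\mathcal F_i$. Its mean is $-n\,\mathbb E\int_{E_i}v^0=O(h)$, because $v^0$ is independent of $\Pi$.

For a fixed value of $V$, the difference $\tilde e_i-\tilde e_i^0$ depends only on $\zeta$ and on the points of $\Pi$ in the horizontal layer with heights in $(V+\Delta-h,V+\Delta+h]$. Its modulus is at most $h/2$ plus $\eta$ times the number of points of $\Pi_i$ in that layer. Different values of $V$ give disjoint layers. Hence $\mathbb E[\tilde e_i-\tilde e_i^0\,|\,\mathcal F_i]$ is an average of at least $cH/h$ independent variables, each bounded by $3h/2$ in modulus. For all $i$, it follows that
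$$
\operatorname{Var}\bigl(\mathbb E[\tilde e_i\,|\,\mathcal F_i]\bigr)\le Ch^3/H,\qquad |\mathbb E\tilde e_i|\le Ch .
$$

Now suppose that all points of $E_i$ are central, and consider the last integral in (11). The constant $\gamma$ and the region below the boxes contribute zero to its mean. Each box has expected deficit $D$ below the curve. Averaging over the uniform shift $\zeta$ assigns the fraction $1/(nd)$ of this deficit to $E_i$. Thus
$$
\mathbb E\tilde e_i=-G+\eta D/(nd)=0 .
$$
There are $O(nH/W)$ other indices. So the sum in (10), with $\tilde e_i$ in place of $e_i$, is at most
$$
C\bigl(nh^3/H+nh^2H/W\bigr)=C(n^{-0.03}+n^{-0.02}).
$$
This proves (10), and hence (8).

*Step 6: Conclusion.* Let $r_n:=G\,|\int_{\mathcal J}a/f_o|/2$. By honesty, $I_n$ contains $\theta(g)$ with probability at least $1-\alpha$ in the mixture. By (7), it contains a point at distance at least $r_n$ from $\theta(Q)$ with probability at least $1-\alpha-o(1)$.

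The latter event depends only on $I_n$. By (8) and Pinsker's inequality, it has probability at least $1-\alpha-o(1)$ under the true distribution as well. There $I_n$ also contains $\theta(Q)$ with probability at least $1-\alpha$. Hence $|I_n|\ge r_n$ with probability at least $1-2\alpha-o(1)$. Averaging over the design and using (6) completes the proof. $\square$
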